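# The largest scale of multiscale scanning with nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which anomalies a multiscale scan can find, under strong control of the family-wise error rate, when the baseline is unknown and is identified only by covering most of the field. Let the $N$ pixels be divided into patches of $r$ pixels, a fixed majority of which are free of anomalies. The smallest height at which an anomaly of $m$ pixels can be certified is the maximum of the known-baseline boundary $\sqrt{2\log(N/m)/m}$ and a floor caused by the nuisance parameters. We find this floor up to constant factors for Gaussian noise of known variance, Gaussian noise of unknown variance, and noise of unknown law. For $r\le N^{1/3}$, the largest scales at which the known-baseline boundary is attainable are, up to logarithms, $\sqrt{Nr}$, $r^{5/4}N^{1/4}$ and $r^2$. For larger $r$ the largest scale is $\sqrt{Nr}$ in all three models. For known variance we obtain the exact optimal limiting power. The bounds are attained by a scan whose error control holds at every sample size.

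*AMS classification numbers:* 62G10, 62C20, 62J15.

## 1 Introduction

A scan statistic searches a random field for regions that differ from the background. In imaging, genomics and surveillance, the background level and the noise usually have to be learned from the field that is being searched. König, Munk and Werner (2023) propose to learn them from the whole field and to search only small regions. We ask how large a region may be for *any* method that keeps its error guarantee when anomalies are present.

### 1.1 Setup

Let $I=\{1,\dots,n\}^d$ and $N=n^d$. We observe
$$Y_j=\theta_j+Z_j,\qquad j\in I, \tag{1}$$
where $\theta$ is deterministic and the $Z_j$ are i.i.d. We consider three nested models.

- **(K)** Known variance: $Z_j\sim\mathcal N(0,1)$.
- **(V)** Unknown variance: $Z_j\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$ unknown.
- **(F)** Unknown law: the distribution of $Z_j$ is arbitrary.

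Partition $I$ into $B=N/r\ge2$ congruent cubes of $r$ pixels, called *patches*, and fix $\varepsilon\in(0,1/2)$. The unknown baseline $\theta_0$ is identified by the condition
$$\theta\equiv\theta_0\ \text{ on at least }(1-\varepsilon)B\text{ patches.} \tag{2}$$
Nothing is assumed on the other patches. For $r=1$, condition (2) says only that most pixels are background. Larger $r$ expresses that the background is spatially coherent.

### 1.2 Anomaly detection

For a region $R\subset I$, let $H_R$ be the hypothesis that $\theta\equiv\theta_0$ on $R$. A procedure returns a random collection $\mathcal S$ of regions. It is *valid* in one of the three models if it controls the family-wise error rate (FWER) in the strong sense, that is, if
$$\mathbb P[\,H_R\text{ is true for some }R\in\mathcal S\,]\le\alpha \tag{3}$$
for every noise law in the model and every $\theta$ satisfying (2). It *certifies* an anomaly supported on $A$ if some $R\in\mathcal S$ lies inside $A$. Rejections of this kind are what a significance map or a segmentation is built from.

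### 1.3 Multiscale scanning with a known or estimated baseline

With a known baseline and standard Gaussian noise, the detection boundary for a rectangle of $m$ pixels is
$$\mu_{\rm or}=\sqrt{2L/m},\qquad L=\log(N/m).$$
See Dümbgen and Spokoiny (2001), Arias-Castro, Donoho and Huo (2005), Walther (2010) and Chan and Walther (2013). Calibrations for an unknown baseline or unknown noise are given by Arias-Castro et al. (2018), Walther and Perry (2022) and Köhne and Mies (2025). They do not address (3) with an unknown baseline. König, Munk and Werner (2023) plug global estimators into the local likelihood ratios and prove a Gaussian approximation under the global null, for scales between a power of $\log N$ and $o(\sqrt N)$.

**Failure of the plug-in under partial alternatives.** That approximation rests on a rate of consistency which the global mean loses once anomalies are present. If $\theta=\theta_0+1$ on a fraction $\varepsilon$ of the patches, the global mean tends to $\theta_0+\varepsilon$. Every background region with $|R|\gg\log N$ is then rejected with probability tending to one.

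Estimation of a contaminated null has its own literature, including Efron (2004), Jin and Cai (2007), Roquain and Verzelen (2022) and Kotekal and Gao (2024). The work closest to ours is Wang, Chai and Gao (2026), which studies honest confidence intervals for $\theta_0$ in the i.i.d. version of the case $r=1$. On uncontaminated data their optimal length is of order $N^{-1/4}$ for known variance, and $N^{-1/8}$ for unknown variance and $\varepsilon\le1/3$. These two exponents reappear below and are due to them. We also share their tools: inversion of tests based on characteristic functions, and moment matching.

### 1.4 Our contribution and outline of the paper

We prove that the boundary for certification by valid procedures is $\max\{\mu_{\rm or},\rho\}$. The constant of the first term is sharp, the second term is sharp up to constant factors, and
$$\rho^2=\frac1{\sqrt{Nr}}+\frac{v_*}{r}. \tag{4}$$
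The following table gives $v_*$ and, up to logarithms, the largest scale at which $\mu_{\rm or}$ is attainable.

| model | $v_*$ | largest scale, $r\le N^{1/3}$ | largest scale, $r\ge N^{1/3}$ |
|---|---|---|---|
| (K) | $0$ | $\sqrt{Nr}$ | $\sqrt{Nr}$ |
| (V) | $\min\{m^{-1/2},(Nr)^{-1/4}\}$ | $r^{5/4}N^{1/4}$ | $\sqrt{Nr}$ |
| (F) | $m^{-1/2}$ | $r^2$ | $\sqrt{Nr}$ |

Formula (4) has a simple reading. If the baseline differs from the global mean by $\mu$, the standardized patch means must have excess variance of order $r\mu^2$. Their variance can be measured to within $B^{-1/2}$. It has to be compared with the noise variance, and $v_*$ is the precision with which the latter can be bounded from below.

Three features do not follow from results on confidence intervals.

1. There is a transition at $r=N^{1/3}$. Above it, ignorance of the entire noise law costs no more, in order, than ignorance of the baseline.
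2. Scanning against a confidence interval for $\theta_0$ is suboptimal. Under $H_R$, the tested region is itself a clean sample of the noise. This produces the term $m^{-1/2}$ and makes model (F) tractable.
3. The costs of searching and of not knowing the baseline do not add. In model (K) this holds with exact constants.

Section 2 describes the method and Section 3 states the results. Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Proposed method: confirmed multiscale scanning

Confirmed multiscale scanning (CMS) uses most pixels to put the candidate regions in order. The remaining pixels test whether a region is compatible with any background that the whole field permits. The ingredients are weights obtained by sample splitting (Rubin, Dudoit and van der Laan, 2006), a confidence set for the nuisance parameter (Berger and Boos, 1994), and a chi-square bound on the size of a signal (Li, 1989).

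For a real or complex field $X$, write $\bar X_S$ for its average over $S$ and $\bar X=\bar X_I$. With $b$ running over the patches, put
$$W(X)=r\sum_b|\bar X_b-\bar X|^2,\qquad \kappa=\frac{\varepsilon}{1-\varepsilon}<1 .$$

**Ordering.** Fix an integer $M\ge3$. Let $I_2=\{j:j_1+\dots+j_d\equiv0 \bmod M\}$ and $I_1=I\setminus I_2$. Write $R_1=R\cap I_1$ and $R_2=R\cap I_2$.

A *grid interval* is a set $(ag,a'g]\cap\mathbb Z\subset\{1,\dots,n\}$, where $g\in\{1,2,4,\dots\}$ and $a,a'$ are integers with $1\le a'-a\le2M$. Let $\mathcal R$ consist of all products $R$ of $d$ grid intervals for which $R_1$ and $R_2$ are nonempty. With $\hat s^2$ the sample variance on $I_1$, define
$$T_R=\frac{\sqrt{|R_1|}\,|\bar Y_{R_1}-\bar Y_{I_1}|}{\hat s}-\Big(1+\frac1M\Big)\sqrt{2\log\frac N{|R|}},$$
where $0/0=0$. Sort $\mathcal R$ by decreasing $T_R$, breaking ties in a fixed way. The region in position $k$ receives the level $\alpha_R=\alpha_0/(k(k+1))$. We take $\alpha_0=\alpha/4$, although in model (K) any $\alpha_0\in(0,\alpha/2)$ is allowed.

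**Confirmation in model (K).** Let $F_\lambda$ be the distribution function of the noncentral $\chi^2_{B-1}(\lambda)$ law, and let $\hat\Lambda=\inf\{\lambda\ge0:F_\lambda(W(Y))\le\alpha-2\alpha_0\}$. Define
$$D_R=\Big\{t:|t-\bar Y_{R_2}|\le\sqrt{2\log(2/\alpha_R)/|R_2|}\Big\},$$
$$G=\Big\{t:\sqrt N|t-\bar Y|\le\sqrt{\kappa\hat\Lambda}+\sqrt{2\log(2/\alpha_0)}\Big\}.$$

**Confirmation in model (F).** Let $X_j=e^{\mathrm iY_j}$. The target is now $\zeta=\mathbb Ee^{\mathrm i(\theta_0+Z_j)}$, which encodes both the baseline and the noise level. Fix $\eta\in(0,1]$ and put $\Gamma=130\sqrt B/(\alpha\eta)$. Define
$$D_R=\Big\{z\in\mathbb C:|z-\bar X_{R_2}|\le2\sqrt{\log(4/\alpha_R)/|R_2|}\Big\},$$
and let $G$ be the set of $z\in\mathbb C$ with
$$N|z-\bar X|^2\le(1+\eta)\kappa\big[W(X)-(B-1)(1-|z|^2)\big]+\Gamma. \tag{5}$$

**Confirmation in model (V).** Use the same $D_R$. Put $X^t_j=\cos(Y_j-t)$ and
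$$\hat\tau(t,s)=\frac{1-e^{-s}}2\Big(1-\frac{e^s}N\sum_j\cos(2Y_j-2t)\Big).$$
Let $G$ be the set of $z=e^{\mathrm it-s/2}$, $s>0$, which satisfy both (5) and
$$N\big(e^{-s/2}-\bar X^t\big)^2\le(1+\eta)\kappa\big[W(X^t)-(B-1)\hat\tau(t,s)\big]+e^s\Gamma. \tag{6}$$

> **Algorithm 1 (CMS).**
> 1. Compute the scores $T_R$ and the levels $\alpha_R$ from the pixels in $I_1$.
> 2. Compute the global set $G$ from all pixels.
> 3. For each $R\in\mathcal R$, compute $D_R$ from the pixels in $R_2$.
> 4. Return $\mathcal S=\{R\in\mathcal R:D_R\cap G=\emptyset\}$.

The system $\mathcal R$ has $O(N)$ elements, so cumulative sums and sorting take $O(N\log N)$ operations. Step 4 is a feasibility check in at most two real variables.

## 3 Assumptions and detailed theory

### 3.1 Notation

Validity is required for all fields satisfying (2). Power is measured in the standard benchmark $\mathbb P_{A,\mu}$, in which $\theta=\theta_0+\mu\mathbf 1_A$ for a rectangle $A$ of $m$ pixels and $Z_j\sim\mathcal N(0,1)$. The *power* of a procedure is
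$$\Pi_n(\mathcal S)=\min_{A'}\mathbb P_{A',\mu}[\mathcal S\text{ certifies }A'],$$
where $A'$ runs over the translates of $A$ in $I$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 3.2 Assumptions and examples

**Assumption 1.** The quantities $d,\varepsilon,\alpha,\theta_0$ are fixed, while $r$, $A$ and $\mu$ may depend on $n$. We have $r=o(N)$, $m=o(N)$ and $0<|\mu|\le1$.

**Assumption 2** (model (V) only). Either $r\ge2$ for all $n$, or $\varepsilon<1/3$. The constant $\eta$ is chosen so that $2(1+\eta)\kappa/r\le1-\eta$ for all $n$, which is then possible.

Some restriction is needed when $r=1$, since Wang, Chai and Gao (2026) show that the exponents change at $\varepsilon=1/3$.

**Example 3.1.** For $r=1$, the floor $\rho$ in (4) has order $N^{-1/4}$ in model (K), $\min\{N^{-1/8},m^{-1/4}\}$ in model (V), and $m^{-1/4}$ in model (F). Thus in model (V), once $m\gg\sqrt N$, one can certify anomalies whose height is far below the length $N^{-1/8}$ of any honest confidence interval for the baseline.

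### 3.3 Main results and implications

**Theorem 3.2 (Validity and power).** In each of the three models the following hold.

(a) CMS is valid for every $n$.

(b) Grant Assumptions 1 and 2, fix $\delta\in(0,1)$, and let $M$ be a sufficiently large constant depending on $\delta$ and $d$. For every $\beta>0$ there is a constant $C$ such that
$$|\mu|\ge\max\{(1+\delta)\mu_{\rm or},\,C\rho\}\quad\text{implies}\quad\liminf_{n\to\infty}\Pi_n(\mathrm{CMS})\ge1-\beta .$$

**Theorem 3.3 (Lower bound).** Grant Assumption 1 and fix $\delta,\beta\in(0,1)$. There is $c>0$ such that, in each of the three models and for every sequence of valid, possibly randomized, procedures,
$$|\mu|\le\max\{(1-\delta)\mu_{\rm or},\,c\rho\}\quad\text{implies}\quad\limsup_{n\to\infty}\Pi_n(\mathcal S)\le\alpha+\beta .$$

**Theorem 3.4 (Exact power for known variance).** Grant Assumption 1 in model (K). Suppose that $|\mu|\ge(1+\delta)\mu_{\rm or}$ for some $\delta>0$, and that $\mu^2\sqrt{Nr}\to x\in[0,\infty]$. Then
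$$\sup_{\mathcal S\text{ valid}}\Pi_n(\mathcal S)\ \longrightarrow\ \Phi\Big(\Phi^{-1}(\alpha)+\frac{1-\varepsilon}{\sqrt2\,\varepsilon}\,x\Big).$$
CMS comes arbitrarily close to this limit when $\alpha_0$ is small.

The limit does not involve $m$. Above the oracle boundary, the search over positions and scales therefore costs nothing, even when $\mu_{\rm or}$ and $\rho$ have the same order.

**Corollary 3.5 (The largest scale).** Grant Assumptions 1 and 2, let $\mu_{\rm or}\to0$, and define
$$m^*=\begin{cases}L\sqrt{Nr}&\text{in (K)},\\ \min\{L\sqrt{Nr},\ \max(Lr^{5/4}N^{1/4},L^2r^2)\}&\text{in (V)},\\ \min\{L\sqrt{Nr},\ L^2r^2\}&\text{in (F)}.\end{cases}$$
If $m/m^*\to0$, then CMS has power tending to one at $|\mu|=(1+\delta)\mu_{\rm or}$. If $m/m^*\to\infty$, then every valid procedure has asymptotic power at most $\alpha$ at every fixed multiple of $\mu_{\rm or}$.

Indeed, the two conditions say that $\rho/\mu_{\rm or}$ tends to $0$ or to $\infty$.

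**Remark 3.6.** For $r=1$, the upper scale $o(\sqrt N)$ of König, Munk and Werner (2023) is, up to a logarithm, the limit for all methods when the variance is known. When it is unknown, the limit drops to $N^{1/4}\log N$. Between these two scales, no choice of plug-in estimators combines strong FWER control with the sensitivity of the oracle.

**Remark 3.7.** A region that straddles the edge of $A$ can be rejected because $\theta$ is not constant on it. The floor concerns the decision as to which side of the edge is the background. In model (K), the proof shows that a bright spot well below the floor is indistinguishable from a field whose anomalies are all dark.

The floor is a two-sided phenomenon, as the last result shows.

**Proposition 3.8 (One-sided alternatives).** Replace (2) by $\theta_0=\min_j\theta_j$. Take $\alpha_0=\alpha/2$ and $X_j=\tanh Y_j$, keep the ordering of CMS, and reject $R$ if
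$$\bar X_{R_2}-\bar X>\sqrt{2\log(1/\alpha_R)/|R_2|}+\sqrt{2\log(2/\alpha)/N}.$$
This procedure is valid in model (F) for every $n$. Under Assumption 1, with $M$ as in Theorem 3.2, its power tends to one whenever $\mu\ge(1+\delta)\mu_{\rm or}$.

## 4 Discussion

An upper bound on the scale is unavoidable in two-sided scanning with an unknown baseline. Its value depends on what is known about the noise and about the coherence of the background. The second kind of knowledge cannot be replaced by data: the benchmark field satisfies (2) for every $r=o(N)$, yet a procedure that is valid for $r=1$ remains subject to the floor for $r=1$.

The noise level one in the benchmark is a normalization. In models (V) and (F), the same procedure and proof work at any fixed level $\sigma$, with $\sigma\mu_{\rm or}$ in place of $\mu_{\rm or}$ and a different constant $C$.

Several questions remain. Our power statements concern one anomaly of height at most one, although validity holds for arbitrary fields. In crowded fields the baseline is harder to learn (Kotekal and Gao, 2024; Carpentier et al., 2021), and we have not determined the boundary there. We have not found the constant of the floor in models (V) and (F), and the constant $\Gamma$ is too crude for images of moderate size. Non-additive models, such as two-sided Poisson scanning, are not covered.

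## Appendix A: Proofs

All statements under $\mathbb P_{A,\mu}$ are uniform in the position of $A$. CMS is invariant under adding a constant to the data, so we take $\theta_0=0$ in the benchmark when analysing its power.

### A.1 Preparations

**Lemma A.1 (Geometry).**

(a) Every rectangle $S$ satisfies $\big||S\cap I_2|-|S|/M\big|\le|S|^{1-1/d}$. It contains a product of grid intervals of volume at least $(1-2/M)^d|S|$.

(b) For every $\gamma>0$, the sum $\sum_{R\in\mathcal R}(|R|/N)^{1+\gamma}$ is bounded in $n$.

(c) For every $c>0$, the number of $R\in\mathcal R$ with $|R\cap A|^2\ge c|R||A|$ is bounded in $n$ and $A$.

(d) Under Assumption 1, $A$ meets $o(B)$ patches.

*Proof.* (a) Cut $S$ into lines parallel to its longest side, of length $h\ge|S|^{1/d}$. Each line contains $h/M$ points of $I_2$, up to an error of at most one. For the second claim, an interval of length $h\le2M$ is itself a grid interval. For $h>2M$, choose a power of two $g$ with $M<h/g\le2M$ and move both endpoints inwards to multiples of $g$.

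(b) Grid intervals with length in $[2^\ell,2^{\ell+1})$ have their endpoints in a common lattice of mesh at least $2^\ell/(2M)$. Hence at most $C_M(1+h/2^\ell)$ of them meet a given interval of length $h$. The sum is therefore at most a constant times $\big(\sum_{2^\ell\le n}(2^\ell/n)^\gamma\big)^d$.

(c) The ratio $|R\cap A|^2/(|R||A|)$ is a product of $d$ one-dimensional ratios, each at most one. So each of them is at least $c$. Every side of $R$ thus meets the corresponding side of $A$, and their lengths agree up to a factor $1/c$. Apply the count in (b).

(d) The shortest side of $A$ is at most $n(m/N)^{1/d}$. The fraction of patches met is at most $(m/N)^{1/d}+2B^{-1/d}$. ∎

**Lemma A.2 (Overdispersion).** Let $X_j$ be independent complex variables with $|X_j|\le1$. Put $\tau=N^{-1}\sum_j\operatorname{Var}X_j$ and $\Lambda=W(\mathbb EX)$.

(a) We have $\mathbb EW(X)=(B-1)\tau+\Lambda$, and the standard deviation of $W(X)$ is at most $4\sqrt B+2\sqrt\Lambda$.

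(b) Every deterministic field $x$ and constant $x_0$ satisfy $W(x)\le\sum_j|x_j-x_0|^2$. If $x\equiv x_0$ on at least $(1-\varepsilon)B$ patches, then $N|x_0-\bar x|^2\le\kappa W(x)$.

(c) Suppose that $\mathbb EX_j=x_0$ on at least $(1-\varepsilon)B$ patches. For $a,\eta\in(0,1]$, with probability at least $1-a$,
$$N|x_0-\bar X|^2\le(1+\eta)\kappa\,[W(X)-(B-1)\tau]+32\sqrt B/(a\eta).$$

*Proof.* (a) Let $U_b=\sqrt r(\bar X_b-\mathbb E\bar X_b)$ and $w_b=\sqrt r(\mathbb E\bar X_b-\mathbb E\bar X)$. With $*$ denoting complex conjugation,
$$W(X)=\sum_b|U_b|^2-N|\bar X-\mathbb E\bar X|^2+2\operatorname{Re}\sum_bw_b^*U_b+\Lambda .$$
This gives the mean. A sum of $k$ of the centred variables has fourth absolute moment at most $4k+3k(k-1)\le4k^2$. The three random terms therefore have standard deviations at most $2\sqrt B$, $2$ and $2\sqrt\Lambda$.

(b) The first claim is Jensen's inequality. For the second, let a fraction $p\ge1-\varepsilon$ of the patch means equal $x_0$, and put $D=x_0-\bar x$. If $p=1$, then $D=0$. Otherwise the other patch means deviate from $\bar x$ by $-pD/(1-p)$ on average. Hence $W(x)/N\ge p|D|^2+p^2|D|^2/(1-p)\ge|D|^2/\kappa$.

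(c) By Chebyshev's inequality, with probability at least $1-a$ both
$$W(X)\ge\mathbb EW(X)-\sqrt{2/a}\,(4\sqrt B+2\sqrt\Lambda)\quad\text{and}\quad N|\bar X-\mathbb E\bar X|^2\le2/a$$
hold. Put $\eta_1=\eta/(2+\eta)$. Since $2\sqrt{2\Lambda/a}\le\eta_1\Lambda+2/(a\eta_1)$, the first inequality gives
$$(1-\eta_1)\Lambda\le W(X)-(B-1)\tau+12\sqrt B/(a\eta).$$
By (b) and the second inequality, $N|x_0-\bar X|^2\le(1+\eta_1)\kappa\Lambda+8/(a\eta)$. Combine the two bounds, using $(1+\eta_1)/(1-\eta_1)=1+\eta$. ∎

**Lemma A.3 (Ordering).** Grant Assumption 1 and let $|\mu|\ge(1+\delta)\mu_{\rm or}$. Choose $M$ so that
$$c_0:=(1-2/M)^{d/2}(1-1/M)^{1/2}-\frac{1+1/M}{1+\delta}>0 .$$
For large $n$ there is a nonrandom $R^*\in\mathcal R$ with $R^*\subset A$ and $|R_2^*|\asymp m$. Its position in the ordering is at most a constant $k_0$, with $\mathbb P_{A,\mu}$-probability tending to one.

*Proof.* We have $m\ge m\mu^2\ge2L\to\infty$. Take $R^*\subset A$ from Lemma A.1(a). Then $|R_2^*|\sim|R^*|/M$ and $|R_1^*|\sim(1-1/M)|R^*|$. Moreover $\hat s\to1$ in probability, and
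$$\sqrt N\,|\bar Y_{I_1}|=O(|\mu|m/\sqrt N)+O_P(1)=o_P(|\mu|\sqrt m).$$
It follows that $T_{R^*}\ge(c_0-o_P(1))|\mu|\sqrt m$.

The Gaussian tail bound and Lemma A.1(b) give
$$\max_{R\in\mathcal R}\Big\{\sqrt{|R_1|}\,|\bar Z_{R_1}|-\Big(1+\frac1{2M}\Big)\sqrt{2\log(N/|R|)}\Big\}\le O_P(1).$$
Hence, with probability tending to one, all $R\in\mathcal R$ satisfy
$$T_R\le2|\mu|\,|R_1\cap A|/\sqrt{|R_1|}+\tfrac14c_0|\mu|\sqrt m .$$
So with probability tending to one, $T_R\ge T_{R^*}$ implies $|R_1\cap A|^2\ge c_0^2m|R_1|/16$. This forces $|R_1|\ge c_0^2m/16\to\infty$, and then $|R_1|\ge|R|/2$ by Lemma A.1(a). Lemma A.1(c) bounds the number of such $R$. ∎

### A.2 Proof of Theorem 3.2(a)

Call $\theta_0$ the target in model (K), and $\zeta$ the target in the other two models. Condition on the pixels in $I_1$, which fixes the levels $\alpha_R$. If $H_R$ is true, the pixels in $R_2$ are an i.i.d. sample from the background.

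The set $D_R$ then misses the target with conditional probability at most $\alpha_R$. This follows from the Gaussian tail bound in (K), and from Hoeffding's inequality for the real and imaginary parts otherwise. Since $\sum_R\alpha_R\le\alpha_0$, it remains to show that $G$ misses the target with probability at most $\alpha-\alpha_0$.

*Model (K).* Here $W(Y)\sim\chi^2_{B-1}(\Lambda)$ with $\Lambda=W(\theta)$. As $F_\lambda$ decreases in $\lambda$, we have $\mathbb P[\Lambda>\hat\Lambda]\le\alpha-2\alpha_0$. Lemma A.2(b) gives $N(\theta_0-\bar\theta)^2\le\kappa\Lambda$. Finally, $\sqrt N|\bar Y-\bar\theta|$ exceeds $\sqrt{2\log(2/\alpha_0)}$ with probability at most $\alpha_0$.

*Model (F).* Every pixel, anomalous or not, has $|\mathbb EX_j|=|\zeta|$. Hence $\operatorname{Var}X_j=1-|\zeta|^2$ for all $j$. By Lemma A.2(c), $\zeta$ violates (5) with probability at most $\alpha/4$.

*Model (V).* Now $\zeta=e^{\mathrm it-s/2}$ with $t=\theta_0$ and $s=\sigma^2$. On the background, $\mathbb EX^t_j=e^{-s/2}$. For every $j$,
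$$\operatorname{Var}X_j^t=\tfrac12(1-e^{-s})\big(1-e^{-s}\cos(2\theta_j-2t)\big), \tag{7}$$
and $\mathbb E\cos(2Y_j-2t)=e^{-2s}\cos(2\theta_j-2t)$. So $\hat\tau(t,s)$ is unbiased for the average variance $\tau$, with standard deviation at most $e^s/(2\sqrt N)$.

Thus $B|\hat\tau-\tau|\le e^s\sqrt{B/\alpha}$ except with probability $\alpha/4$. Together with Lemma A.2(c) for $X^t$ and $a=\alpha/4$, this shows that $\zeta$ violates (6) with probability at most $\alpha/2$. Adding the failure probability of (5) gives $3\alpha/4$. ∎

### A.3 Proof of Theorem 3.2(b) and of attainability in Theorem 3.4

Let $R^*$ be as in Lemma A.3. Recall that $m^{-1/2}=o(|\mu|)$.

**Model (K).** We have $|\bar Y_{R_2^*}-\bar Y|=(1+o_P(1))|\mu|$. The radius of $D_{R^*}$ is $O_P(m^{-1/2})$. Fix $\gamma\in(0,1)$ and put $\lambda=(1-\gamma)N\mu^2/\kappa$. Up to an event of vanishing probability, $R^*$ is rejected whenever $\hat\Lambda\le\lambda$.

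The last inequality holds if $W(Y)$ is at most the $(\alpha-2\alpha_0)$-quantile of $\chi^2_{B-1}(\lambda)$. Since $B\to\infty$, this quantile is
$$B-1+\lambda+\big(\Phi^{-1}(\alpha-2\alpha_0)+o(1)\big)\sqrt{2B+4\lambda}.$$
The true noncentrality of $W(Y)$ is at most $m\mu^2=o(\lambda)$. If $\mu^2\sqrt{Nr}\to x$, then $\lambda/\sqrt{2B}\to(1-\gamma)x/(\sqrt2\kappa)$. The central limit theorem, followed by $\gamma\downarrow0$, gives
$$\liminf\Pi_n(\mathrm{CMS})\ge\Phi\Big(\Phi^{-1}(\alpha-2\alpha_0)+\frac{x}{\sqrt2\kappa}\Big).$$
This proves attainability in Theorem 3.4. By passing to subsequences, it also proves Theorem 3.2(b) in model (K).

**Model (F).** Below, $C_1,C_2,\dots$ and the constants in $O(\cdot)$ do not depend on $n$ or on the constant $C$ of the theorem.

The statistic $W(X^t)$ is a quadratic form in $(\cos t,\sin t)$, and is determined linearly by its values at $t=0,\pi/4,\pi/2$. For $X$ and for each $X^t$, Lemma A.2(b) gives $\Lambda\le m\mu^2$. By Lemmas A.2(a) and A.3 and Chebyshev's inequality, for large $n$ there is an event of probability at least $1-\beta$ on which $R^*$ has position at most $k_0$ and
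$$|\bar X_{R_2^*}-e^{\mathrm i\mu-1/2}|\le C_1m^{-1/2},\qquad \max_{k=1,2}\Big|\frac1N\sum_j\big(e^{\mathrm ikY_j}-\mathbb Ee^{\mathrm ikY_j}\big)\Big|\le C_1N^{-1/2},$$
$$|W(X)-\mathbb EW(X)|+\sup_t|W(X^t)-\mathbb EW(X^t)|\le C_1(\sqrt B+\sqrt m|\mu|).$$

We work on this event and suppose that some $z\in D_{R^*}$ satisfies (5). Write $z=e^{\mathrm it-(1-v)/2}$ with $|t|\le\pi$. Membership in $D_{R^*}$ gives
$$|v|+|t-\mu|\le C_2m^{-1/2}=o(|\mu|). \tag{8}$$
We also have $\bar X=e^{-1/2}+o(|\mu|)$. As $|\mu|\le1$, it follows that $|z-\bar X|\ge|\mu|/2$ for large $n$. Furthermore,
$$W(X)-(B-1)(1-|z|^2)=(B-1)e^{-1}(e^v-1)+O(\sqrt B+m\mu^2).$$
Insert both facts into (5), divide by $N$, and absorb $m\mu^2/N=o(\mu^2)$ on the left. The result is
$$\mu^2\le C_3\Big(\frac1{\sqrt{Nr}}+\frac{v_+}r\Big). \tag{9}$$
By (8), this contradicts $|\mu|\ge C\rho$ when $C$ is large. So $D_{R^*}\cap G=\emptyset$.

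**Model (V).** Suppose that $z$ also satisfies (6), with $s=1-v$. In view of (8) and (9), it suffices to prove $v\le C_4(Nr)^{-1/4}$. We may assume $v\ge(Nr)^{-1/4}$, so that $N^{-1/2}=o(v)$.

If $C^2\ge2C_3$, then (9) gives $r\mu^2\le2C_3v$. Together with (8), this yields
$$v\to0,\qquad\mu\to0,\qquad t\sim\mu,\qquad m\mu^2=o(B),\qquad m\mu^4=o(Nv^2).$$
In particular $N^{-1}\sum_j(\theta_j-t)^2\sim t^2$. A Taylor expansion now gives
$$\big(e^{-s/2}-\bar X^t\big)^2=\frac{1+o(1)}{4e}(v+t^2)^2. \tag{10}$$

Put $\bar c=N^{-1}\sum_j\cos(2\theta_j-2t)=1-(2+o(1))t^2$. By (7) at the true variance one, the average variance of $X^t$ is $\tau_t=\frac12(1-e^{-1})(1-e^{-1}\bar c)$. On the other hand,
$$\hat\tau(t,s)=\tfrac12(1-e^{v-1})(1-e^{-v-1}\bar c)+O(N^{-1/2}).$$
Subtracting, and using $v(v+2t^2)\le(v+t^2)^2$, we obtain
$$\tau_t-\hat\tau(t,s)=\frac{(1-e^{-v})(e^v-\bar c)}{2e}+O(N^{-1/2})\le\frac{1+o(1)}{2e}(v+t^2)^2+O(N^{-1/2}).$$
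By Lemma A.2(b), the value of $\Lambda$ for $X^t$ is at most $m(\cos(\mu-t)-\cos t)^2=O(m\mu^4)$. Lemma A.2(a) and the bound on the fluctuations of $W(X^t)$ therefore give
$$\frac{W(X^t)-(B-1)\hat\tau(t,s)}N\le\frac{1+o(1)}{2er}(v+t^2)^2+o(v^2)+O\big((Nr)^{-1/2}\big). \tag{11}$$

Insert (10) and (11) into (6). Since $2(1+\eta)\kappa/r\le1-\eta$, we find
$$(\eta-o(1))(v+t^2)^2=O\big((Nr)^{-1/2}\big),$$
which is the required bound on $v$. ∎

### A.4 Proof of Theorem 3.3 and of optimality in Theorem 3.4

By translation and reflection of the constructions, we may take $\theta_0=0$ and $\mu>0$ in the benchmark. We may also assume $\delta\le1/2$. Write $P=\mathbb P_{A,\mu}$, and let $E_A$ be the event that $A$ is certified.

A *decoy* is a law $Q$ of $Y$ obtained by fixing a noise law in the model and drawing $\theta$ from a prior with the following property: with probability tending to one, (2) holds and $\theta$ equals its baseline on $A$. For a valid procedure, $Q(E_A)\le\alpha+o(1)$. Hence
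$$P(E_A)\le\alpha+\mathrm{TV}(P,Q)+o(1). \tag{12}$$

Let $c_1>0$ be a small constant and set $c^2=c_1/2$. After passing to subsequences, it suffices to treat the four cases below. The first two use only model (K), so they apply in all three models.

**Case 1: $\mu\le(1-\delta)\mu_{\rm or}$.** There are $H\ge N/(2^dm)$ disjoint translates of $A$. Their likelihood ratios $\ell_1,\dots,\ell_H$ with respect to the flat field $\theta\equiv0$ are i.i.d. under the flat field, with $\mathbb E\ell_1^p=\exp(p(p-1)m\mu^2/2)$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for independent centred variables and $1\le p\le2$. With $p=1+\delta$ it gives
$$\mathbb E\Big|H^{-1}\sum_i\ell_i-1\Big|^p\le4\exp\big(\delta(pm\mu^2/2-\log H)\big)\to0 .$$
Under the flat field every rejection is false. So the average power over the translates is at most $\alpha+o(1)$.

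**Case 2: $\mu^2\sqrt{Nr}\to x<\infty$.** Fix $\varepsilon'\in(0,\varepsilon)$ and let $\kappa'=\varepsilon'/(1-\varepsilon')$. On the patches that meet $A$, keep $\theta$ as in the benchmark. On each other patch, independently, let $\theta$ be constant, equal to $\mu$ with probability $1-\varepsilon'$ and to $-\mu/\kappa'$ otherwise. By Lemma A.1(d) and the law of large numbers, this is a decoy with baseline $\mu$.

Let $\xi$ be $\sqrt r$ times the value on such a patch. Then $\mathbb E\xi=0$ and $w:=\mathbb E\xi^2=r\mu^2/\kappa'\to0$. The density $dQ/dP$ is a product of $(1-o(1))B$ factors $\ell(\sqrt r\,\bar Y_b)$, whose arguments are i.i.d. standard normal under $P$. The Hermite expansion gives
$$\ell(u)=\mathbb Ee^{\xi u-\xi^2/2}=1+\tfrac w2(u^2-1)+O(w^{3/2})\quad\text{in }L^2(\varphi).$$
Thus $\sqrt B(\ell-1)$ has mean zero and converges in $L^2(\varphi)$ to $x(u^2-1)/(2\kappa')$.

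By the central limit theorem and a second-order expansion of the logarithm, $\log(dQ/dP)$ converges under $P$ to $\mathcal N(-h^2/2,h^2)$, where $h=x/(\sqrt2\kappa')$. The Neyman–Pearson lemma, followed by $\varepsilon'\uparrow\varepsilon$, yields
$$\limsup P(E_A)\le\Phi\Big(\Phi^{-1}(\alpha)+\frac x{\sqrt2\kappa}\Big).$$
This completes the proof of Theorem 3.4, where the case $x=\infty$ needs no upper bound. If $x\le c_1$ and $c_1$ is small, the limit is at most $\alpha+\beta$.

**Case 3: model (V) and $r\mu^2\le c_1v_*$.** The decoy lowers the noise variance and restores it with anomalies of two kinds. One kind is constant on a patch, and the other has patch mean zero.

Put $p=1-\varepsilon/2$. We first construct a finitely supported variable $\xi_0$ with
$$\mathbb P[\xi_0=1]=p,\qquad p_0:=\mathbb P[\xi_0=0]>0,\qquad \mathbb E\xi_0=\mathbb E\xi_0^3=0 .$$
For $\gamma>0$, place mass $\varepsilon/4$ at $-a_1$ and mass $\gamma p/a_2$ at $a_2$, where
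$$a_1=4p(1+\gamma)/\varepsilon,\qquad a_2=\sqrt{((1+\gamma)a_1^2-1)/\gamma}.$$
Together with the mass $p$ at $1$, this makes both odd moments vanish. For small $\gamma$ we have $\gamma p/a_2<\varepsilon/4$, and the remaining mass is placed at $0$.

Put $\xi=\sqrt r\mu\xi_0$ and $v=\mathbb E\xi^2=r\mu^2\mathbb E\xi_0^2$. Let $\omega^2=(v/p_0)\mathbf 1\{\xi_0=0\}$ and $s=\omega^2-v$. Take the noise variance to be $1-v$, and draw $\theta$ as follows.

- On each patch not meeting $A$, independently, let $\theta=\xi r^{-1/2}\mathbf 1+\omega g$, where $g$ is standard Gaussian on the orthogonal complement of $\mathbf 1$ in $\mathbb R^r$.
- On $A$, let $\theta\equiv\mu$.
- On the remaining pixels, let the $\theta_j$ be i.i.d. $\mathcal N(0,v)$. The corresponding $Y_j$ are exactly standard normal.

A patch of the first kind has $\theta\equiv\mu$ with probability $p$, so this is a decoy with baseline $\mu$.

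Given $\xi_0$, the data on such a patch have an $\mathcal N(\xi,1-v)$ coordinate along $\mathbf 1$ and $r-1$ independent $\mathcal N(0,1+s)$ coordinates orthogonal to it. The Hermite coefficients of the first law are $h_k(\xi)=\mathbb E_U(\xi+\mathrm i\sqrt vU)^k$, with $U$ standard normal. In particular,
$$h_1=\xi,\qquad h_2=\xi^2-v,\qquad h_3=\xi^3-3v\xi,\qquad h_k^2\le(C_5v)^kk! .$$
For the densities $f_s,f_{s'}$ of $\mathcal N(0,1+s)$ and $\mathcal N(0,1+s')$, one has $\int f_sf_{s'}/\varphi=(1-ss')^{-1/2}$. Write $(1-y)^{-(r-1)/2}=\sum_ld_ly^l$, where $0\le d_l\le r^l$. By Parseval's identity, the $\chi^2$-divergence of the patch from $\mathcal N(0,\mathrm{Id}_r)$ satisfies
$$1+\chi^2=\sum_{k,l\ge0}\frac{d_l}{k!}\big(\mathbb E[h_k(\xi)s^l]\big)^2 .$$

The terms with $1\le k+2l\le3$ vanish, because
$$\mathbb E\xi=\mathbb E(\xi^2-v)=\mathbb E\xi^3=\mathbb Es=\mathbb E\xi s=0 .$$
The term $(k,l)$ is at most $(C_5v)^k(C_6rv^2)^l$. Both $v$ and $rv^2$ tend to zero, since $v=O((Nr)^{-1/4})$. Hence $\chi^2\le C_7r^2v^4$.

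Each pixel of $A$ contributes a factor $(1-v^2)^{-1/2}$. Multiplying over the independent parts, we obtain
$$1+\chi^2(Q,P)\le\exp\big(C_7Nrv^4+mv^2\big).$$
As $v\le c_1\mathbb E\xi_0^2\min\{m^{-1/2},(Nr)^{-1/4}\}$, the right side is arbitrarily close to one for small $c_1$. Apply (12).

**Case 4: model (F) and $r\mu^2\le c_1m^{-1/2}$.** The decoy explains the background as slightly non-Gaussian noise plus rare negative spikes.

By Cases 1 and 2, we may assume $\mu^2>L/(2m)$ and $\mu^2>c_1(Nr)^{-1/2}$. Put $q=\varepsilon/(4r)\le1/8$ and $a=\mu/q$. We claim that, for small $c_1$ and large $n$,
$$a^2\le1/(16\log N). \tag{13}$$
If $L\ge\frac14\log N$, this follows from $r^2\mu^2=r^2\mu^4/\mu^2\le2c_1^2/L$. Otherwise $m>N^{3/4}$. The two bounds $c_1(Nr)^{-1/2}<\mu^2\le c_1/(r\sqrt m)$ then give $r<N/m<N^{1/4}$, so that $r^2\mu^2\le c_1r/\sqrt m\le c_1N^{-1/8}$.

Let $\theta\equiv0$ on $A$. Off $A$, let the $\theta_j$ be i.i.d., equal to $-a$ with probability $q$ and to $0$ otherwise. A patch contains a spike with probability at most $\varepsilon/4$, so every noise law gives a decoy with baseline $0$.

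If the noise has density $f$, then the pixels in $A$ have density $f$, and the others have density $\mathcal Tf=(1-q)f+qf(\cdot+a)$. With $q_1=q/(1-q)\le1/7$, define
$$f_0(y)=\frac1{1-q}\sum_{l\ge0}(-q_1)^l\varphi(y+la).$$
Then $\mathcal Tf_0=\varphi$ and $\int f_0=1$.

On $J=[-1/a,1/a]$, the ratio of successive terms has modulus at most $q_1e<1$. The series is alternating, so $f_0\ge0$ on $J$. Splitting the series at $l=1/(2a^2)$ and using (13), we get
$$\Delta:=\int_{J^c}|f_0|=O\big(e^{-1/(8a^2)}\big)=O(N^{-2}).$$
Let $f$ be the probability density proportional to $f_0\mathbf 1_J$. Then $\|\mathcal Tf-\varphi\|_1\le\|f-f_0\|_1\le2\Delta$. The pixels off $A$ therefore contribute at most $N\Delta=o(1)$ to $\mathrm{TV}(P,Q)$.

For $y\in J$ and $l\ge1$,
$$\big|e^{-lay-l^2a^2/2}-1+lay\big|\le C_8\,l^4e^la^2(1+y^2).$$
Since $(1-q)^{-1}\sum_ll(-q_1)^l=-q$, summation over $l$ gives
$$f_0(y)/\varphi(y)=1+qay+O\big(qa^2(1+y^2)\big),\qquad y\in J .$$
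Because $\mu=qa$, the ratio $\varphi(y-\mu)/\varphi(y)$ has the same expansion on $J$, and it is bounded below there. Consequently
$$\int_J\frac{(f_0(y)-\varphi(y-\mu))^2}{\varphi(y-\mu)}\,dy=O(q^2a^4)=O(r^2\mu^4).$$
The mass of $\mathcal N(\mu,1)$ outside $J$ is also $O(N^{-2})$. So the squared Hellinger distance between $f$ and $\mathcal N(\mu,1)$ is $O(r^2\mu^4+N^{-2})$. For the $m$ pixels of $A$ together it is $O(c_1^2)+o(1)$. Apply (12) with $c_1$ small. ∎

### A.5 Proof of Proposition 3.8

Let $x_0=\mathbb E\tanh(\theta_0+Z_j)$. By monotonicity, $\mathbb E\bar X\ge x_0$. Hoeffding's inequality gives $\bar X\ge x_0-\sqrt{2\log(2/\alpha)/N}$ except with probability $\alpha/2$.

Conditionally on the pixels in $I_1$, a region with true $H_R$ has $\bar X_{R_2}>x_0+\sqrt{2\log(1/\alpha_R)/|R_2|}$ with probability at most $\alpha_R$. These probabilities sum to at most $\alpha/2$, which proves validity.

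In the benchmark, $\mathbb E\tanh(\theta_0+\mu+Z_j)-x_0\ge c'\mu$ for $0<\mu\le1$, with a constant $c'>0$ depending on $\theta_0$. Hence $\bar X_{R_2^*}-\bar X\ge(c'-o_P(1))\mu$. By Lemma A.3, the threshold for $R^*$ is $O_P(m^{-1/2})=o_P(\mu)$. So $R^*$ is rejected with probability tending to one. ∎
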